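# The Time–Memory Trade-off of Fully Dynamic k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chan, Guerquin and Sozio showed that a $(2+\epsilon)$-approximate $k$-center clustering of $N$ points can be maintained quickly under arbitrary insertions and deletions. Their data structure keeps a record for every point. We ask whether this is necessary when the points are already stored in a read-only table, whose rows are updated by an oblivious adversary, and the metric is accessed through distance queries.

We prove that, for $k\ge3$, an algorithm with $S$ words of working memory, where $k\le S=O(N/\log^3N)$, needs $\Omega(Nk/(S\log^4N))$ amortized distance queries per update. The bound is unconditional, and it holds for randomized algorithms and for every approximation ratio. Update time $k\cdot\mathrm{polylog}\,N$ therefore requires nearly linear memory. We also give a $(2+\epsilon)$-approximation algorithm that matches the bound up to polylogarithmic factors, when $\epsilon$ is constant, the aspect ratio is polynomial and $S=\Omega(k\log^3N)$.

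## 1 INTRODUCTION

Data that needs to be clustered often lives in a store that the clustering algorithm does not own. A database of trajectories, for example, has one row per trajectory, and its rows are rewritten in an arbitrary order. The algorithm is notified of each change and can read any row, but it would be preferable not to mirror the database in its own memory.

Chan, Guerquin and Sozio [6], motivated in part by trajectories, gave a $(2+\epsilon)$-approximation for $k$-center under arbitrary insertions and deletions. They compare it with the sliding window algorithm of [7]. Both algorithms have fast updates, but the space of the former grows linearly with the number $N$ of points, while that of the latter does not depend on $N$. As evidence that some dependence is needed, they cite an $\Omega(N^{1/3})$ streaming bound for ratios below 4. That bound is far from linear, and it does not apply to an algorithm that can read the current points again.

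We determine how far the memory can be reduced, and at what cost in time. In our model (Section 3) the points are in a read-only table, the adversary chooses which rows to update, and distances are obtained from an oracle. The algorithm keeps $S$ words between updates.

* **Lower bound (Theorem 5.5).** For $3\le k\le S\le cN/\log^3N$, where $c>0$ is a constant, every approximation ratio requires $\Omega(Nk/(S\log^4N))$ amortized distance queries per update.
* **Upper bound (Theorem 6.4).** For constant $\epsilon$, polynomial aspect ratio and $\Omega(k\log^3N)\le S\le N$, ratio $2+\epsilon$ is achievable in expected amortized time $O((Nk/S)\log^6N)$.

Thus the optimal product of update time and memory is $Nk$, up to polylogarithmic factors, and accepting a larger constant ratio does not improve it. For instance, with $k=3$ and polylogarithmic memory, no algorithm is significantly faster than clustering from scratch after each update. A weaker polynomial bound holds even if the points carry readable timestamps (Theorem 5.6).

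Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the hard update sequence, which is analyzed in Section 5. Section 6 gives the algorithm, and Section 7 lists some open questions.

## 2 RELATED WORK

Bateni et al. [2, 3] reduced the dependence on $k$ in the update time of [6] from quadratic to linear. They also showed that $\Omega(k)$ amortized queries are necessary for any approximation ratio, by hiding an outlier among planted clusters. To our knowledge, this was the best lower bound against oblivious adversaries in our model, however small the memory. We also hide an outlier, and we gain a factor of about $N/S$ by forcing the algorithm to search for it again and again. The journal version [5] of [6] lowers the memory requirement at the price of ratio $4+\epsilon$.

For sliding windows, Giliberti, Hajiaghayi and Monemizadeh [8] improved the ratio of [7] to $4+\epsilon$ with space independent of $N$, and showed that ratio 4 requires $\Omega(\sqrt{kN})$ stored points. Khanna et al. [11] proved a polynomial space lower bound for estimating the diameter in streams with deletions. In these streaming models the current input cannot be read again.

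Dynamic algorithms with read-only input and bounded workspace were recently introduced by Aryanfard et al. [1], who proved time–space trade-offs for graph connectivity. Our model is the metric counterpart of theirs. Taking a union bound over memory contents is a standard step in such proofs and goes back to Borodin and Cook [4]. The new ingredients here are the tournament of Section 4 and the rule for choosing centers in Section 6.

Table 1 summarizes the bounds. We write $\gamma=1+\epsilon^{-1}\log\delta$, where $\delta$ is the aspect ratio.

| | ratio | amortized time | memory | updates |
|---|---|---|---|---|
| [7] | $6+\epsilon$ | $O(\gamma k)$ | $O(\gamma k)$ | sliding window |
| [6] | $2+\epsilon$ | $O(\gamma k^2)$ | $O(\gamma N)$ | arbitrary |
| [2, 3] | $2+\epsilon$ | $O(\gamma(k+\log N)\log N)$ | $O(\gamma N)$ | arbitrary |
| [2] | any | $\Omega(k)$ | unlimited | arbitrary |
| Theorem 5.5 | any | $\Omega(Nk/(S\log^4N))$ | $S$ | arbitrary |
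| Theorem 6.4 | $2+\epsilon$ | $O(\gamma(Nk/s)\log^2N)$ | $O(\gamma s\log^2N)$ | arbitrary |

**Table 1:** Known and new bounds. The ranges of $S$ and $s$ are given in the theorems.

## 3 NOTATION AND DEFINITIONS

**Definition 3.1 (k-Center Clustering).** For a finite set $X$ in a metric space with distance $d$, the radius of $C\subseteq X$ is $\max_{x\in X}\min_{c\in C}d(x,c)$. We write $\mathrm{OPT}$ for the least radius of a set of at most $k$ points. An *$\alpha$-approximation* is such a set with radius at most $\alpha\cdot\mathrm{OPT}$.

**Adversarial Model.** The current set $X$ is stored in a table with $N$ rows, all initially empty. An insertion places a point in an empty row, and a deletion empties a row. As in [6], the adversary is oblivious: it fixes the metric and the updates, including their rows, before the algorithm makes any random choice. To *rewrite* a row means to delete its point and insert another one in the same row.

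**Memory Model.** At each update the algorithm receives the type of the update, the row and the point. It can read any row but cannot write to the table. Points are opaque: they can only be copied or passed to the distance oracle.

The algorithm has $S\ge k$ words of memory. A word holds $O(\log N)$ bits, or a distance, or a copy of a point. A copy remains usable after the point is deleted. The output is a list of at most $k$ nonempty rows, kept in memory.

An algorithm has *ratio* $\alpha$ if, at the end of every fixed update sequence, its output is an $\alpha$-approximation with probability at least $2/3$. It has *amortized cost* $t$ if its expected cost on every sequence of $T$ updates, after initialization, is at most $tT$.

Our lower bounds charge only for oracle queries and limit the memory only between updates. Our algorithm is charged for all its time and memory, and its output is always correct.

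## 4 HARD INSTANCE

We begin with two attempts that fail. The adversary could insert many more than $S$ isolated points into random rows and then delete all but one of them. The remaining point must be a center. However, the algorithm finds it by keeping the sum of the row numbers of these points. The adversary could instead leave several large new clusters next to the isolated point. But an algorithm that recognizes these clusters early can keep one sum for each of them and subtract it.

We therefore grow the clusters from single points, in a knockout tournament. In each stage, half of the clusters are deleted and the others double in size. The first point of a winning cluster might really be an outlier, and the algorithm can exclude this only by comparing it with another member. When that point arrives, it is one of too many to remember. After each doubling, the memory is too small to tell old members from new ones. The algorithm is thus forced to search the table for a constant fraction of all the members.

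### 4.1 The Metric

Fix $\alpha\ge1$ and $k\ge 3$, and let
$$b=\lfloor (k-1)/2\rfloor,\qquad h=\lceil\log_2(20N)\rceil.$$
There are $b$ *background labels*, a set $\Lambda_0$ of $b2^h$ *marked labels*, and one further label $\star$. A point is a pair $(i,a)$ of a row and a label, and it is only ever stored in row $i$. Two distinct points are at distance 1 if they have the same label, and at distance $\alpha+1$ otherwise. This is an ultrametric. A query *matches* its two points if its answer is 1.

The space has $O(N^3)$ points. Hence the memory contents between updates, including the identities of the stored points, can be described by $B=O(S\log N)$ bits, where we take $B\ge S$. Let
$$Q=200Bh^2,\qquad \rho=\frac QN,\qquad \pi=\frac{\rho}{2(1-\rho)}.$$
We assume $S\le cN/\log^3N$, with $c$ small enough that $\rho\le1/2$. Then $\pi\le\rho$.

### 4.2 The Updates

First, every row receives an independent uniform background label. Then $N$ *phases* follow. Each phase consists of the steps below. In each step the rows are considered once, in increasing order, and all random choices are independent.

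* **Stage 0.** Each row is rewritten with probability $\rho$, and receives a uniform label from $\Lambda_0$.
* **Stage $j$, for $j=1,\dots,h$.** Choose a uniformly random half $\Lambda_j$ of $\Lambda_{j-1}$. A row with a label in $\Lambda_{j-1}\setminus\Lambda_j$ is rewritten with a uniform background label. A row with a background label is rewritten with probability $\pi$, and receives a uniform label from $\Lambda_j$.
* **Cleanup.** Each row with a marked label is rewritten with a uniform background label.

Every phase starts with independent uniform background labels. Within a phase, let $X_j$ be the set of points in the table after stage $j$, and let $M_j\subseteq X_j$ consist of those with marked labels. For $j\ge1$, let $O_j\subseteq M_j$ consist of the *old* ones, which were inserted before stage $j$.

Given the sets $\Lambda_j$, the rows evolve independently. Since $(1-\rho)\pi=\rho/2$, induction on $j$ gives the following properties.

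* **(P1)** After stage $j$, each row has a uniform label from $\Lambda_j$ with probability $\rho$, and a uniform background label otherwise. In particular $\mathbb E|M_j|=Q$.
* **(P2)** For $j\ge1$, given $\Lambda_j$ and $X_j$, the set $O_j$ is a uniformly random subset of $M_j$. Indeed, a row holds an old point with a given label in $\Lambda_j$ with probability $\rho/(2|\Lambda_j|)$, and it holds a new one with the same probability.
* **(P3)** For $j\ge1$, condition on $\Lambda_0,\dots,\Lambda_j$ and on the rows rewritten in stage $j$, together with their labels before and after. Then the other rows have independent labels, uniform in $\Lambda_j$ with probability $\pi$ and uniform in the background otherwise. Indeed, a row is left alone with probability $\rho/2+(1-\rho)(1-\pi)=1-\rho$, and $(\rho/2)/(1-\rho)=\pi$.

Each stage, and the cleanup, rewrites $Q$ rows in expectation. A phase therefore has $2Q(h+2)$ updates in expectation.

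## 5 LOWER BOUND ANALYSIS

Section 5.1 proves two facts about what $B$ bits of information can achieve. Section 5.2 applies them to each stage of the tournament, and Section 5.3 treats timestamps.

### 5.1 Warmup: What Advice Can Do

**Lemma 5.1 (Searching with Advice).** *Let $y_1,\dots,y_n$ be independent, identically distributed labels from a finite set, in which the marked labels have total probability $p$. Let $D\ge1$ be an integer such that each marked label has probability at most $p/D$, and any $\lfloor D/2\rfloor$ labels have total probability at most $3/4$.*

*A deterministic procedure receives $B\ge0$ bits of advice, arbitrarily correlated with the labels. It then makes a random number $q$ of adaptive tests of the form "$y_i=y_{i'}$?" with $i\ne i'$, or "$y_i=a$?". Let $G$ be the number of indices that have a marked label and take part in a positive test. Then*
$$\mathbb E[G]\le 2B+60\,p\,\mathbb E[q]/D.$$

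*Proof.* First fix the advice string and run the procedure on random labels. For the analysis, we reveal some labels along the way. Just before a hidden index takes part in its $(\lfloor D/2\rfloor+1)$-st test, we reveal its label and call this a *forced step*. After a positive test, we reveal the labels of its participants. There are at most $2q/(\lfloor D/2\rfloor+1)\le4q/D$ forced steps.

A hidden index $i$ has taken part in at most $\lfloor D/2\rfloor$ tests, all negative. Given the history and all other labels, $y_i$ therefore has its original distribution conditioned on avoiding at most $\lfloor D/2\rfloor$ labels. This conditioning increases probabilities by a factor of at most 4.

Call a forced step or a test *successful* if it reveals a marked label at a hidden index. Given the history, a forced step succeeds with probability at most $4p$, and a test with probability at most $4p/D$. Let $Z$ be the number of successes, and let $P$ be the sum of these bounds over the steps taken. Then
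$$G\le2Z\qquad\text{and}\qquad P\le20pq/D.$$
Since $1+u\le e^u$, the process $2^Ze^{-P}$ is a nonnegative supermartingale. Its final value, taken to be 0 if the run does not halt, has expectation at most 1.

The final value for the actual advice is at most the sum of the final values for all $2^B$ strings. So $\mathbb E[2^Ze^{-P}]\le2^B$ for the actual advice. Jensen's inequality gives $\mathbb E[Z]\le B+\mathbb E[P]/\ln2$, and the claim follows from $40/\ln2<60$. □

The second fact is Massart's finite class inequality [12]. We include its short proof.

**Lemma 5.2 (Old and New Points).** *Let $O$ be a uniformly random subset of a finite set $M$. For each $\sigma\in\{0,1\}^B$, fix a function $v_\sigma:M\to[0,1]$. If $\sigma$ is random and arbitrarily correlated with $O$, then*
$$\mathbb E\Big[2\sum_{x\in O}v_\sigma(x)-\sum_{x\in M}v_\sigma(x)\Big]\le\sqrt{2B|M|}.$$

*Proof.* For a fixed $\sigma$, the expression is $Z_\sigma=\sum_x\xi_xv_\sigma(x)$ with independent uniform signs $\xi_x$. Hence $\mathbb E[e^{\theta Z_\sigma}]\le e^{\theta^2|M|/2}$ for every $\theta>0$. Summing over $\sigma$ and applying Jensen's inequality gives $\mathbb E[\max_\sigma Z_\sigma]\le B/\theta+\theta|M|/2$. Optimizing $\theta$ completes the proof. □

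### 5.2 Analysis of the Tournament

Fix an algorithm with ratio $\alpha$, and fix one phase. Let $q_j$ be the number of queries made in stage $j$, and let $\sigma_j$ be the memory contents after that stage. We define two sets.

* $F_j$ consists of the points of $M_j$ whose labels lie in $\Lambda_h$. These points survive until the end of stage $h$.
* $A_j$ consists of the points that are matched in one of the stages $j+1,\dots,h$, or that are in the output after stage $h$.

Given everything up to the end of stage $j$, each point of $M_j$ belongs to $F_j$ with probability $2^{j-h}$. We track the normalized quantity
$$a_j=2^{h-j}\,\mathbb E|F_j\cap A_j|.$$
Clearly $a_h\le k$. We show that $a_0$ is large, and that the sequence can decrease substantially only through queries.

**Lemma 5.3 (The First Points Must Be Checked).** $a_0\ge0.6\,Q$.

*Proof.* Call $x\in M_0$ *lonely* if its label is shared by no other point of $X_0$ and by no point stored in memory at the start of the phase. A lonely point is not matched in stage 0.

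Given that row $i$ holds a point of $F_0$, its label is uniform in $\Lambda_0$ and independent of the other rows of $X_0$ and of the initial memory. That point therefore fails to be lonely with probability at most $(Q+S)/|\Lambda_0|\le1/20$.

Now fix the update sequence up to the end of stage $h$, and fix $x=(i,a)\in F_0$. Form a second sequence by inserting $(i,\star)$ in place of $x$ in stage 0. At the end of the second sequence, at most $2b+1\le k$ labels are present, so $\mathrm{OPT}\le1$. Any output that omits row $i$ has radius $\alpha+1$. On the second sequence the algorithm thus omits row $i$ with probability at most $1/3$.

Run the algorithm on both sequences with the same random choices. Suppose that in the first run $x$ is lonely and $x\notin A_0$. Then every copy of $x$ used in the phase originates from its insertion in stage 0, and every query between $x$ and another point returns $\alpha+1$. The second run receives the same answers and produces the same output, which omits row $i$. Consequently
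$$\Pr[x\text{ is lonely and }x\notin A_0]\le1/3.$$

Summing over $x$ and averaging over sequences gives $\mathbb E|F_0\cap A_0|\ge(1-\frac13-\frac1{20})\,\mathbb E|F_0|$. Finally, $\mathbb E|F_0|=2^{-h}Q$. □

**Lemma 5.4 (One Stage).** *For $1\le j\le h$,*
$$a_{j-1}\le a_j+\sqrt{2BQ}+6B+120\,\rho\,\mathbb E[q_j]/b.$$

*Proof.* We may assume that the algorithm draws its random bits from a separate tape in each stage. We fix all tapes, prove the inequality, and average over the tapes at the end.

Let $G_j$ be the number of points of $O_j$ that are matched in stage $j$. We have $F_{j-1}=F_j\cap O_j$, and a point of $A_{j-1}$ is either matched in stage $j$ or belongs to $A_j$. Hence
$$a_{j-1}\le2\,\mathbb E[G_j]+2^{h-j+1}\,\mathbb E|O_j\cap F_j\cap A_j|.\tag{1}$$

*First term.* Condition as in (P3). We simulate stage $j$ by a procedure as in Lemma 5.1, whose advice is $\sigma_{j-1}$ and whose unknown labels are those of the rows that are not rewritten. The procedure knows the updates, the points of the rewritten rows, and the points stored in $\sigma_{j-1}$. It represents a point read from any other row by the row number. Each distance query can then be answered with at most one test.

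The lemma applies with $p=\pi$ and $D=b$. Indeed, $|\Lambda_j|\ge b$, and removing $\lfloor b/2\rfloor$ labels leaves background labels of total probability at least $(1-\pi)/2\ge1/4$. A matched point of $O_j$ is either one of the at most $S$ points stored in $\sigma_{j-1}$, or its row takes part in a positive test. Therefore
$$\mathbb E[G_j]\le S+2B+60\,\pi\,\mathbb E[q_j]/b\le3B+60\,\rho\,\mathbb E[q_j]/b.\tag{2}$$

*Second term.* Condition on $\Lambda_j$ and $X_j$. For $x\in M_j$, define
$$v_\sigma(x)=\Pr[x\in A_j\mid x\in F_j,\ \sigma_j=\sigma,\ \Lambda_j,\ X_j],$$
with $v_\sigma=0$ if $\sigma$ cannot occur. The rest of the phase depends on the past only through $(\sigma_j,\Lambda_j,X_j)$. Conditioning on $O_j$ as well therefore does not change this probability, and we obtain
$$a_j=\mathbb E\sum_{x\in M_j}v_{\sigma_j}(x),\qquad 2^{h-j+1}\,\mathbb E|O_j\cap F_j\cap A_j|=2\,\mathbb E\sum_{x\in O_j}v_{\sigma_j}(x).$$
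By (P2) and Lemma 5.2, the second quantity exceeds the first by at most $\mathbb E\sqrt{2B|M_j|}\le\sqrt{2BQ}$. Substituting this and (2) into (1) proves the lemma. □

**Theorem 5.5.** *There is a constant $c>0$ such that the following holds in the model of Section 3. Let $3\le k\le S\le cN/\log^3N$ and $\alpha\ge1$. Every randomized algorithm with ratio $\alpha$ and $S$ words of memory makes*
$$\Omega\!\left(\frac{Nk}{S\log^4N}\right)$$
*amortized distance queries per update. This holds even on ultrametrics whose nonzero distances are $1$ and $\alpha+1$.*

*Proof.* Let $q=\sum_{j=1}^hq_j$. Summing Lemma 5.4 over $j$, and using Lemma 5.3 and $a_h\le k$, gives
$$0.6\,Q\le k+h\sqrt{2BQ}+6Bh+120\,\rho\,\mathbb E[q]/b.$$
By the choice of $Q$, we have $h\sqrt{2BQ}=0.1\,Q$ and $k+6Bh\le7Bh\le0.04\,Q$. Since $\rho=Q/N$, it follows that $\mathbb E[q]\ge Nb/300$.

This holds in each of the $N$ phases. The expected total number of updates is $N+2NQ(h+2)$. The amortized cost is therefore at least
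$$\frac{Nb}{300\,(1+2Q(h+2))}.$$
The theorem follows because $b\ge k/4$ and $Qh=O(S\log^4N)$. □

### 5.3 Points with Timestamps

Property (P2) uses the fact that the table does not show when a point was inserted. Suppose instead that the updates occur at nondecreasing clock times, chosen by the adversary and bounded by a polynomial in $N$. Each point carries its insertion time, which can be read at the cost of one query. Polylogarithmic update time still requires nearly linear memory.

**Theorem 5.6.** *If points carry timestamps, then under the hypotheses of Theorem 5.5 the amortized number of queries is $\Omega\big(\sqrt{N/(S\log N)}\big)$.*

*Proof.* A point is now a triple of a row, a label and a time. Distances between distinct points depend on their labels as before, and the memory is still described by $B=O(S\log N)$ bits. The clock advances by one for each row considered, whether or not that row is rewritten.

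Let $\mu=12B$ and $L=\lceil\sqrt{N/\mu}\rceil$. We use one background label and $L$ marked labels. In stage 0 of a phase, each row receives a uniform marked label with probability $\mu L/N\le1/2$. In stage 1, one marked label is chosen uniformly, and the rows with other marked labels are rewritten with the background label. The cleanup follows. In expectation, $\mu$ marked points survive stage 1, and a phase has $O(\sqrt{N\mu})$ updates.

A new point differs from all earlier ones by its timestamp. The coupling in Lemma 5.3 therefore applies without the loneliness condition. It shows that, with probability at least $2/3$, each survivor is matched in stage 0 or 1, or is in the output after stage 1.

For stage 0, condition on the past, the random tapes and the set of marked rows. Lemma 5.1, with no advice, $p=1$ and $D=L$, bounds the expected number of matched marked points by $60\,\mathbb E[q_0]/L$. Each of them survives with probability $1/L$.

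For stage 1, condition on the earlier phases, the tapes, the chosen label, and the rewritten rows with their labels. The other rows are independently marked with some probability $p\le2\mu/N$. The timestamp of such a row is determined by its label, so reading it can be simulated by one test. As in (2), now with $D=1$, at most $3B+120(\mu/N)\,\mathbb E[q_1]$ survivors are matched in expectation.

Since $1/L^2\le\mu/N$, we obtain
$$2\mu/3\le k+3B+120(\mu/N)\,\mathbb E[q_0+q_1].$$
As $k+3B\le\mu/3$, each phase costs at least $N/360$ queries in expectation. Over $N$ phases, this gives amortized cost $\Omega(\sqrt{N/\mu})$. □

## 6 A MATCHING ALGORITHM

We assume known bounds $d_{\min}$ and $d_{\max}$ on the nonzero distances, and put $\delta=d_{\max}/d_{\min}$. Following [6, 10], we run one data structure for each guess $\beta$ in
$$\Gamma=\{0\}\cup\{d_{\min}(1+\epsilon/2)^i:0\le i\le\lceil\log_{1+\epsilon/2}\delta\rceil\}.$$
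For a fixed $\beta$, two points are *neighbors* if their distance is at most $2\beta$. In particular, a point is its own neighbor. A set is *independent* if no two distinct members are neighbors.

It suffices to maintain a *$k$-bounded MIS*, that is, either a maximal independent set of size at most $k$ or an independent set of size greater than $k$. The former has radius at most $2\beta$, and the latter proves that $\mathrm{OPT}>\beta$. The smallest guess that yields the former gives a $(2+\epsilon)$-approximation. On small sets of points we use the following result.

**Theorem 6.1 ([3, Theorem 4]; see also [2]).** *In a graph with at most $n$ vertices at any time, accessed by adjacency queries, a $k$-bounded MIS can be maintained under an oblivious sequence of vertex insertions and deletions in expected amortized time $O(k\log n+\log^2n)$.*

That structure stores a rank, a leader, and a constant number of list and queue entries per vertex, so it occupies $O(n)$ words.

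As in [6], we draw centers at random from the uncovered points, which makes them unlikely to be deleted soon. We stop once the uncovered points fit in memory, and hand them to Theorem 6.1. Since clusters are not stored, a change of center requires a pass over the table. A direct pass costs $Nk$, which is too much by a factor of $k$. To save this factor, we try several random candidates and keep the one whose pass finishes first.

### 6.1 Data Structure

Fix an integer $s$ with $k\le s\le N$, where $N\ge2$, and put
$$K=k+1,\qquad\ell=\lceil2\log_2N\rceil,\qquad m=4\ell s.$$
We keep an independent set $I\subseteq X$ in an array of $K$ cells, some of which may be empty. Let $\deg(x)$ be the number of neighbors of $x$ in $I$, and let $U=\{x\in X:\deg(x)=0\}$. Neither $\deg$ nor $U$ is stored explicitly. We keep the following instead.

* The number $|U|$ and a sketch of $U$, in the style of [9]. The sketch has $\ell$ hash tables of $2m$ cells each, with independent universal hash functions on the rows. A cell holds the count and the sum of the rows of $U$ that hash to it.
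* A set $U'\subseteq U$ of at most $m$ points, held in a search tree and in the structure of Theorem 6.1.

After each update, either $|I|=K$ or $U'=U$. In the first case, $I$ is a $k$-bounded MIS of $X$. In the second case, so is the union of $I$ with the $k$-bounded MIS of $U'$.

Adding a point to the sketch or removing one takes $O(\ell)$ time. When $|U|\le m$, we can list $U$ by collecting the cells with count 1. A given point is missed with probability at most $2^{-\ell}$, so the list is incomplete with probability at most $1/N$. We detect this using $|U|$, and then list $U$ directly in $O(NK)$ time. The evolution of $U$ will not depend on the hash functions. Listing therefore takes $O(m\ell^2)$ expected time, including the removal of duplicates.

### 6.2 Insertions and Deletions

We use two procedures.

**Sweep$(c)$, for $c\notin I$.** Go through the table. For each neighbor $x$ of $c$, examine the $K$ cells of $I$ in a fresh random order until a neighbor of $x$ is found. If there is none, report $x$. The order is generated lazily, in constant time per cell.

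**Race.** Draw $\ell$ independent uniform *candidates* from $U$, by testing random rows against $I$. Run their sweeps in parallel and discard the reports. In each round, every sweep advances until it has examined one more cell or has finished. Return the *winner*, the candidate whose sweep examines the fewest cells, breaking ties by index.

```
Algorithm 1: processing the insertion or deletion of x
1  if x was deleted and x ∈ I then
2      remove x from I; add the points reported by Sweep(x) to U
3  else if x has no neighbor in I then
4      add x to U (insertion) or remove x from U (deletion)
5  while |I| ≤ k and |U| > m do
6      c ← Race
7      remove the points reported by Sweep(c) from U; add c to I
8  if |I| ≤ k then insert the points of U \ U' into U'
```

A point that leaves $U$ is also removed from $U'$, if it is there. In line 8, if $I$ has not changed during this update, then only $x$ can be missing from $U'$. Otherwise we list $U$ from the sketch. The invariants of Section 6.1 are thus maintained, and the memory used is $O(m\ell+K\ell)=O(s\ell^2)$ words.

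### 6.3 Amortized Analysis

Define the *weight* of a point $c\notin I$, with respect to the current $X$ and $I$, by
$$w(c)=\sum_{x\in X:\ d(x,c)\le2\beta}\frac1{1+\deg(x)}.$$
Sweep$(c)$ reports at most $w(c)$ points. For a neighbor $x$ of $c$, it examines $K$ cells if $\deg(x)=0$, and $(K+1)/(1+\deg(x))$ cells in expectation otherwise.

Let $Y$ be the total number of cells examined, divided by $K$. Then $Y$ is a sum of independent variables in $[0,1]$, and
$$w(c)\le\mathbb E[Y]\le2w(c).$$
The sweep takes $O(N+KY)$ time.

**Lemma 6.2 (One Race).** *Let $W$ be the least weight of a candidate. Given the state before the race, its expected time is $O(\ell N+\ell K\,\mathbb E[W])$, and the expected weight of its winner is at most $4\,\mathbb E[W]+2\ln\ell$.*

*Proof.* Since $|U|>m$ and $s\ge k$, drawing the candidates takes expected time $O(\ell KN/m)=O(N)$.

Fix the candidates $c_1,\dots,c_\ell$, and let $Y_i$ be the value of $Y$ for the sweep of $c_i$. The parallel sweeps take $O(\ell N+\ell K\min_iY_i)$ time, and $\mathbb E[\min_iY_i]\le2W$. This proves the first claim.

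For $u\in[0,1]$ we have $e^{-u}\le1-u/2$. By independence, $\mathbb E[e^{-Y_i}]\le e^{-w(c_i)/2}$. Jensen's inequality then gives
$$\mathbb E\big[\max_i\,(w(c_i)/2-Y_i)\big]\le\ln\sum_i\mathbb E\big[e^{w(c_i)/2-Y_i}\big]\le\ln\ell.$$
The expected weight of the winner is therefore at most $2\,\mathbb E[\min_iY_i]+2\ln\ell\le4W+2\ln\ell$. □

The weight of a *change of $I$* is the weight of the added or removed point at the time of the sweep in line 7 or line 2.

**Lemma 6.3 (One Window).** *In any fixed window of at most $s$ consecutive updates, the expected number of changes of $I$ is $O(K)$. Their expected total weight, and the expected sum of $W$ over all races, are both $O(N\min\{K,\ell\})$.*

*Proof.* Call a point *doomed* if it is deleted during the window. The adversary is oblivious, so the doomed points form a fixed set of size at most $s$. Call a race *clean* if none of its candidates is doomed.

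At the start of a race, at most a $1/(4\ell)$ fraction of $U$ is doomed. Given the past, the race is thus clean with probability at least $3/4$. The winner of a clean race stays in $I$ for the rest of the window, so there are at most $K$ clean races. The expected number of races is therefore at most $4K/3$. The number of removals from $I$ is at most $K$ plus the number of races.

Let $H_r=\sum_{i=1}^r1/i$. At most $N+s\le2N$ points are present during the window. Such a point contributes at most $1/r$ to the weight of the $r$-th clean winner that is its neighbor, because the previous $r-1$ are still in $I$. The total weight of the clean winners is thus at most $2NH_K$. So is the sum of $W$ over the clean races.

Next, condition on the state before a race. For $y\ge0$, let $f$ be the fraction of $U$ that has weight greater than $y$. Let $f'\ge f-1/(4\ell)$ be the fraction that has weight greater than $y$ and is not doomed. Then
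$$\Pr[W>y]=f^\ell,\qquad\Pr[W>y\text{ and the race is clean}]=(f')^\ell.$$
If $f\ge1/2$, then $(f')^\ell\ge f^\ell(1-\frac1{2\ell})^\ell\ge f^\ell/2$. Otherwise $f^\ell\le1/N$. All weights are at most $N$, so integrating over $y$ gives
$$\mathbb E[W]\le2\,\mathbb E[W\cdot\mathbf 1_{\rm clean}]+1.$$
The expected sum of $W$ over all races is therefore at most $4NH_K+4K/3$. By Lemma 6.2, the expected total weight of the winners is $O(NH_K+K\log\ell)=O(N\min\{K,\ell\})$.

For the removals, consider the potential $\Phi=\sum_{x\in X}H_{\deg(x)}$, which lies in $[0,NH_K]$. Adding a point to $I$ raises $\Phi$ by the weight of that change, and removing a point from $I$ lowers $\Phi$ by the weight of that change. An insertion into the table raises $\Phi$ by at most $H_K$, and a deletion from the table does not raise it. The total weight of the removals thus exceeds that of the winners by at most $(N+s)H_K$. □

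**Theorem 6.4.** *Let $0<\epsilon\le1$ and $1\le k\le s\le N$, and suppose that $d_{\min}$ and $d_{\max}$ are known. In the model of Section 3, a $(2+\epsilon)$-approximation can be maintained at all times with $O(\gamma s\log^2N)$ words of memory and expected amortized time*
$$O\!\left(\gamma\cdot\frac{Nk}{s}\cdot\log^2N\right),\qquad\text{where }\gamma=1+\epsilon^{-1}\log\delta.$$

*Proof.* There are $O(\gamma)$ guesses, and correctness and memory were established above. We show that each guess takes $O(NK\ell^2)$ expected time per window of $s$ updates, using Lemmas 6.2 and 6.3.

* The races take $O(K\ell N+\ell K\cdot N\ell)$ time.
* The sweeps in lines 2 and 7, with their sketch updates, take $O(KN+(K+\ell)N\min\{K,\ell\})=O(NK\ell)$ time.
* The set $U$ is listed $O(K)$ times in expectation, and only if $m<N$. This takes $O(KN\ell^2)$ time.
* Points enter $U$ at most $s+O(N\min\{K,\ell\})$ times in expectation. We charge to each entry at most one insertion into $U'$ and one deletion from it. The updates of $U'$ are independent of the random choices in Theorem 6.1, so each costs $O(k\ell+\ell^2)$ expected amortized time. The total charge is $O(NK\ell^2)$.
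* The remaining work, including writing the output, takes $O(K+\ell)$ time per update.

A sequence of $T\ge s$ updates splits into at most $2T/s$ windows, which gives the claimed bound. If $T<s$, then no race takes place, and each update costs $O(k\ell+\ell^2)$ expected amortized time. □

For constant $\epsilon$ and $\delta\le N^{O(1)}$, taking $s=\Theta(S/\log^3N)$ gives the bound stated in the introduction.

## 7 CONCLUSION AND FUTURE WORK

We have shown that, for $k\ge3$, the linear memory used by Chan, Guerquin and Sozio cannot be reduced by more than a polylogarithmic factor while keeping update time $k\cdot\mathrm{polylog}\,N$. This holds in the distance oracle model for every approximation ratio, even when the points are available in a read-only table. For constant ratios above 2 and polynomial aspect ratio, our two bounds determine the trade-off between time and memory up to polylogarithmic factors.

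Three questions remain. First, our bounds differ by logarithmic factors and in their dependence on $\gamma$. Second, with timestamps there is a polynomial gap between Theorems 5.6 and 6.4. Third, our lower bounds treat points as opaque, and it would be interesting to know whether they extend to explicitly represented points, such as trajectories under the Hausdorff distance.
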